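# The Sample Size Required in Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi$ denote the entropic optimal transport plan between two distributions, for a cost $c$ and a regularization parameter $\varepsilon$. Let $\hat\pi$ denote the plan that Sinkhorn's algorithm computes from $N$ samples of each distribution. Without geometric assumptions, the known bounds on the error of $\hat\pi$ decay either as $N^{-1/2}$, with a constant exponential in $1/\varepsilon$, or only as $N^{-1/4}$. In this paper, we determine the worst-case error. Let $\Delta$ be the maximal leakage of $\pi$, a version of its mutual information. For Lipschitz costs, $e^\Delta$ is at most a constant times a covering number of either distribution. We prove that the expected $L^1$ error is at most $8\sqrt{e^{3\Delta}/N}$, whatever the cost, the regularization and the distributions. Over all problems with $e^\Delta\le K$ and $0\le c\le R\varepsilon$, where $R\gtrsim\log N$, we then show that the worst-case error has exact order
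$$\min\big\{1,\ (R^2K/N)^{1/4},\ (K^3/N)^{1/2}\big\},$$
and that no estimator improves on this order by more than a factor $\log K$. Finally, for memoryless sources we locate a sharp threshold at the exponential of Shannon's mutual information. The proofs treat each row of $\hat\pi$ as a KL-aligned model and rest on a new stability inequality for such models.

## 1 Introduction

Entropic optimal transport (Cuturi, 2013) is a standard way of coupling two data distributions. In practice the coupling is computed from samples, often with very small regularization, as in the training of flow models (Zhang et al., 2025). The estimation of the transport *value* has been studied extensively (Genevay et al., 2019; Mena and Niles-Weed, 2019; Groppe and Hundrieser, 2024). Many applications use the *plan*, about which less is known.

There are two general guarantees for the plan. (a) Rigollet and Stromme (2025) prove the parametric rate $N^{-1/2}$ for the quadratic cost on bounded sets, with constants exponential in $1/\varepsilon$. (b) Stromme (2023) avoids the exponential for bounded Lipschitz costs, but obtains the rate $(K/N)^{1/4}$ up to a power of $1/\varepsilon$. Here $K$ is the smaller covering number of the two supports at scale $\varepsilon$. Parametric rates with polynomial constants have required more structure: a regular density on a connected manifold (Stromme, 2023), a regular semi-discrete problem (Pooladian et al., 2023, for maps), or additional stability conditions (Belomestny, 2026, for potentials). To our knowledge, two questions have remained open. *Does the parametric rate hold with a constant polynomial in $K$ for all distributions? What is the true worst-case rate?*

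We answer both. Our setting has a parallel in language model alignment. Yang et al. (2024) showed that selection among $N=e^\Delta$ samples of a memoryless source reproduces the exponential tilt at KL divergence $\Delta$. Their argument uses the rigidity of tilts: within a KL budget, nearly matching the expected reward of a tilt forces closeness to it. An entropic plan is a tilt of the independent coupling, and its empirical version is a further tilt by an unknown reward. We show that such tilts satisfy a Lipschitz inequality, whose proof can be phrased in terms of win rates. Our contributions are as follows.

- We prove that matrix scaling is Lipschitz in the marginals, with a constant that depends only on the maximal leakage (Lemma 4). Earlier stability bounds for entropic plans with general costs have constants that depend on the cost and on $\varepsilon$ (Eckstein and Nutz, 2022; Deligiannidis et al., 2024).

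- We deduce the parametric rate $8\sqrt{e^{3\Delta}/N}$, with no boundedness, smoothness or connectivity assumption (Theorem 1). For Lipschitz costs, this is $O(\sqrt{K^3/N})$.

- We prove a matching lower bound (Theorem 2). The cube is necessary, and the slow rate of Stromme (2023) is tight exactly until our bound overtakes it.

- We show that for memoryless sources the exponential of the mutual information is the threshold, as it is for best-of-$N$ alignment (Theorem 3).

## 2 Problem Setup

Let $\mu$ and $\nu$ be distributions on Polish spaces $\mathcal X$ and $\mathcal Y$. Let $c:\mathcal X\times\mathcal Y\to[0,\infty)$ be $\mu\otimes\nu$-integrable, and let $\varepsilon>0$. We call $(\mu,\nu,c,\varepsilon)$ a *problem*. Logarithms are natural, and $\|\cdot\|_1$ is the sum of the absolute entries of a vector or matrix. Double integrals are with respect to $\mu\otimes\nu$.

**Definition 1 (entropic plan).** The entropic plan $\pi$ minimizes $\int c\,d\gamma+\varepsilon D_{\rm KL}(\gamma\|\mu\otimes\nu)$ over the couplings $\gamma$ of $\mu$ and $\nu$.

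We use the following characterization (Nutz, 2022, Theorem 4.2). The minimizer exists, and it is the only coupling whose density with respect to $\mu\otimes\nu$ has the form
$$p(x,y)=\exp\big(f(x)+g(y)-c(x,y)/\varepsilon\big)\tag{1}$$
with real-valued measurable $f$ and $g$. After discarding null sets, $\int p(x,y)\,d\nu(y)=1$ for all $x$, and $\int p(x,y)\,d\mu(x)=1$ for all $y$.

**Definition 2 (empirical plan and its error).** Let $X_1,\dots,X_N\sim\mu$ and $Y_1,\dots,Y_N\sim\nu$ be independent, with empirical distributions $\mu_N$ and $\nu_N$. Let $\hat\pi$ be the entropic plan between $\mu_N$ and $\nu_N$, with density $\hat p$. Set
$$P_{ij}=\frac{\hat p(X_i,Y_j)}{N^2},\qquad A_{ij}=\frac{p(X_i,Y_j)}{N^2},\qquad \mathcal E_N=\|P-A\|_1=\|\hat p-p\|_{L^1(\mu_N\otimes\nu_N)}.$$

This is the error studied by Stromme (2023). The matrix $P$ is the output of Sinkhorn's algorithm, and its row and column sums equal $1/N$. The matrix $A$ is the importance sampling approximation that an oracle knowing $p$ would form. Its expected total mass is one, so $\mathbb E\mathcal E_N\le2$. By (1), there are vectors $u$ and $v$ such that
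$$P_{ij}=A_{ij}\,e^{u_i+v_j}.\tag{2}$$

**Definition 3 (envelope and leakage).** An envelope is a $\nu$-integrable function $h:\mathcal Y\to[0,\infty)$. Its mass and excess are
$$L=\int h\,d\nu,\qquad \tau=\iint\big(p(x,y)-h(y)\big)_+.$$
The leakage $\Delta$ of the problem is given by
$$e^\Delta=\min\Big\{\int\operatorname*{ess\,sup}_x p(x,y)\,d\nu(y),\ \int\operatorname*{ess\,sup}_y p(x,y)\,d\mu(x)\Big\}.$$

Thus $\Delta$ is the maximal leakage of $\pi$ (Issa et al., 2020), taken in the better direction. When $\Delta<\infty$, we may exchange the two spaces if necessary and use an envelope with $L=e^\Delta$ and $\tau=0$. Then $\iint p^2\le\iint hp=e^\Delta$. By Jensen's inequality, the mutual information $I=D_{\rm KL}(\pi\|\mu\otimes\nu)$ satisfies
$$0\le I\le\log\iint p^2\le\Delta.\tag{3}$$

The next lemma is the pointwise density bound of Stromme (2023), in the form we need.

**Lemma 1 (leakage is bounded by a covering number).** *If $\nu$ is supported on $K$ points, then $e^\Delta\le K$. If the support of $\nu$ can be partitioned into $K$ measurable cells such that $|c(x,y)-c(x,y')|\le\varepsilon$ for all $x$ and all $y,y'$ in a common cell, then $e^\Delta\le e^2K$. The same holds with the two spaces exchanged.*

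*Proof.* In the first case, $p(x,y)\nu(\{y\})\le1$. In the second, $e^{-g(y)}=\int e^{f(x)-c(x,y)/\varepsilon}d\mu(x)$ shows that $g$ varies by at most $1$ on each cell $S$. Hence $p(x,y)\le e^2p(x,y')$ for $y,y'\in S$. Integrating over $y'\in S$ gives $p(x,y)\nu(S)\le e^2$. ∎

For a $1$-Lipschitz cost, cells of diameter $\varepsilon$ suffice. So $e^\Delta=O(\varepsilon^{-d})$ for $\varepsilon\le 1$ if either distribution has $d$-dimensional covering numbers.

## 3 Stability of Tilted Distributions

This section is deterministic. Let $A$ and $P$ be any positive matrices related by (2). Denote their row sums by $\rho_i$ and $r_i$, respectively, and define the *marginal defect*
$$\eta=\sum_i|r_i-\rho_i|+\sum_j\Big|\sum_i(P_{ij}-A_{ij})\Big|.$$

For a probability vector $Q$, write $Q^v(j)=Q(j)e^{v_j}/\sum_kQ(k)e^{v_k}$. This is the optimal KL-constrained aligned model for the reference $Q$ and the reward $v$, at its own KL budget (Yang et al., 2024, Lemma 1). If $Q_i=A_{i\cdot}/\rho_i$, then (2) gives $P_{i\cdot}/r_i=Q_i^v$. We may therefore view rows as prompts and columns as responses, with all prompts aligned to one common reward.

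We first compare expected rewards, in the manner of Yang et al. (2024, Lemma 2).

**Lemma 2 (closeness given bounded rewards).** *If all $|u_i|,|v_j|\le U$, then*
$$\sum_{i,j}\frac{(P_{ij}-A_{ij})^2}{P_{ij}+A_{ij}}\le\frac{U\eta}2.$$

*Proof.* For $a,b>0$ we have $2(a-b)^2/(a+b)\le(a-b)\log(a/b)$. Summing this inequality over the entries gives the upper bound $\sum_{i,j}(P_{ij}-A_{ij})(u_i+v_j)\le U\eta$. ∎

This bound depends on the size of the reward, and it loses a square root on passing to $\|P-A\|_1$. Both problems disappear if we retain only the order of the rewards.

**Lemma 3 (closeness of a tilt given its win rate).** *Let $Q$ be a positive probability vector, and set*
$$G(k)=\sum_j\big(Q^v(j)-Q(j)\big)\operatorname{sgn}(v_j-v_k).$$
*Then $0\le G(k)\le2$ for every $k$, and*
$$\|Q^v-Q\|_1\le2\sum_kQ(k)G(k).$$

*Proof.* The ratio $\lambda_j=Q^v(j)/Q(j)$ has mean one under $Q$ and is a strictly increasing function of $v_j$. So $G(k)$ is the covariance under $Q$ of two nondecreasing functions of $v_j$. It is nonnegative by Chebyshev's association inequality, and it is at most $\|Q^v-Q\|_1\le2$.

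For independent $J,J'\sim Q$, symmetry and Jensen's inequality give
$$\sum_kQ(k)G(k)=\mathbb E\big[(\lambda_J-1)\operatorname{sgn}(\lambda_J-\lambda_{J'})\big]=\tfrac12\mathbb E|\lambda_J-\lambda_{J'}|\ge\tfrac12\mathbb E|\lambda_J-1|.$$
The last expression is $\frac12\|Q^v-Q\|_1$. ∎

The sum $\sum_kQ(k)G(k)$ is the probability that the aligned model beats the reference, minus the probability that it loses. It is a rescaling of the win rate used in alignment (Gui et al., 2024). The last step of the proof is the classical comparison of Gini's mean difference with the mean absolute deviation.

Since every $G(k)$ is nonnegative, the gains of different prompts against a fixed response $k$ cannot cancel. They must all be visible in the column sums.

**Lemma 4 (closeness of plans given closeness of marginals).** *For any numbers $h_j\ge0$,*
$$\|P-A\|_1\le\Big(1+2\sum_jh_j\Big)\eta+4\sum_{i,j}(A_{ij}-r_ih_j)_+.$$

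*Proof.* Let $G_i$ be the function of Lemma 3 for $Q_i$. Since $P_{i\cdot}-A_{i\cdot}=(r_i-\rho_i)Q_i^v+\rho_i(Q_i^v-Q_i)$, that lemma yields
$$\begin{aligned}\|P-A\|_1&\le\eta+2\sum_{i,k}A_{ik}G_i(k)\\&\le\eta+2\sum_kh_k\sum_ir_iG_i(k)+4\sum_{i,k}(A_{ik}-r_ih_k)_+,\end{aligned}$$
where the second line uses $0\le G_i(k)\le2$. For each $k$,
$$\sum_ir_iG_i(k)=\sum_j\operatorname{sgn}(v_j-v_k)\Big[\sum_i(P_{ij}-A_{ij})+\sum_i(\rho_i-r_i)Q_i(j)\Big]\le\eta.$$
Substituting this bound proves the lemma. ∎

## 4 Main Results

We return to the random matrices of Definition 2. Put $a_i=\frac1N\sum_jp(X_i,Y_j)$ and $b_j=\frac1N\sum_ip(X_i,Y_j)$, so that
$$\eta=\frac1N\sum_i|a_i-1|+\frac1N\sum_j|b_j-1|.$$
As in Rigollet and Stromme (2025), the defect involves only the population density. We bound it by truncation, as Chatterjee and Diaconis (2018) do for importance sampling.

**Lemma 5 (marginal defect).** *For every envelope, $\mathbb E\eta\le2\sqrt{L/N}+4\tau$.*

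*Proof.* Write $p=p'+p''$ with $p'=\min(p,h)$. Then $\iint(p')^2\le\iint hp=L$ and $\iint p''=\tau$. Given $X_i$, the variable $a_i-1$ is a centered average of $N$ independent terms. The part coming from $p'$ has expected absolute value at most $\sqrt{L/N}$, and the part coming from $p''$ at most $2\tau$. The same holds for $b_j-1$. ∎

### 4.1 The Parametric Rate

**Theorem 1 (parametric rate for every problem).** *For every problem and every envelope,*
$$\mathbb E\mathcal E_N\le(2L+1)\,\mathbb E\eta+\frac{8L}N+4\tau.\tag{4}$$
*In particular, for all $N\ge1$,*
$$\mathbb E\mathcal E_N\le8\sqrt{\frac{e^{3\Delta}}N}.\tag{5}$$

*Proof.* Apply Lemma 4 with $r_i=1/N$ and $h_j=h(Y_j)/N$. By exchangeability,
$$\mathbb E\mathcal E_N\le\mathbb E\eta+2\,\mathbb E[h(Y_1)\eta]+4\tau.$$
Replace $Y_1$ by an independent copy, and mark the resulting quantities with primes. Each of the two averages in $\eta$ changes by at most $(b_1+b_1')/N$. The variable $\eta'$ is independent of $Y_1$, and $\mathbb E[b_1+b_1'\mid Y_1]=2$. Hence $\mathbb E[\eta\mid Y_1]\le\mathbb E\eta+4/N$, which proves (4).

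For (5), take $L=e^\Delta\ge1$ and $\tau=0$. If $N\ge16$, Lemma 5 bounds the first term of (4) by $6\sqrt{L^3/N}$, and the second term is at most $2\sqrt{L^3/N}$. If $N<16$, use $\mathbb E\mathcal E_N\le2$. ∎

By Lemma 1, the error is at most $161\sqrt{K^3/N}$ whenever either support splits into $K$ cells as in that lemma. This answers the first question of the introduction. If either distribution is supported on $K$ points, the error is at most $8\sqrt{K^3/N}$, uniformly over the cost, the other distribution and $\varepsilon$.

The rate passes to the quantities usually computed from the plan.

**Corollary 1 (averages and entropic maps).** *For every measurable $\varphi$ with $|\varphi|\le1$,*
$$\mathbb E\Big|\int\varphi\,d\hat\pi-\int\varphi\,d\pi\Big|\le10\sqrt{e^{3\Delta}/N}.$$
*If $\mathcal Y$ lies in a Euclidean unit ball, then the maps $T(x)=\mathbb E_\pi[Y\mid X=x]$ and $\hat T(x)=\mathbb E_{\hat\pi}[Y\mid X=x]$ satisfy*
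$$\mathbb E\|\hat T-T\|_{L^1(\mu_N)}\le9\sqrt{e^{3\Delta}/N}.$$

The proof is in Appendix A.

### 4.2 The Worst-Case Rate

When the cost is bounded, Lemma 2 gives a second estimate. It is essentially the slow rate of Stromme (2023). Appendix A includes a proof for completeness.

**Lemma 6 (slow rate for bounded costs).** *If $0\le c\le R\varepsilon$, then $\mathbb E\mathcal E_N\le2\sqrt{R\,\mathbb E\eta}$.*

We now show that the two estimates together are sharp. Let $\mathcal P(K,R)$ be the class of problems with $e^\Delta\le K$ and $0\le c\le R\varepsilon$, and put
$$\Psi=\min\Big\{1,\ \Big(\frac{R^2K}N\Big)^{1/4},\ \Big(\frac{K^3}N\Big)^{1/2}\Big\}.$$

**Theorem 2 (exact worst-case rate).** *There is an absolute constant $C$ such that the following hold whenever $K,N\ge C$ and $R\ge C\log N$.*

*(a) The empirical plan satisfies*
$$\Psi/C\le\sup_{\mathcal P(K,R)}\mathbb E\mathcal E_N\le C\Psi.$$
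*The same bounds hold for $\sup_{\mathcal P(K,R)}\sup_B\mathbb E|\hat\pi(B)-\pi(B)|$, where $B$ ranges over measurable sets.*

*(b) There are a cost, a regularization parameter and a set $B$ with the following property. For every estimator $\hat t$ computed from the two samples, some problem in $\mathcal P(K,R)$ with this cost and regularization has*
$$\mathbb E|\hat t-\pi(B)|\ge\frac{\Psi}{C\log K}.$$

*Both lower bounds are attained by distributions supported on at most $K$ points.*

*Proof sketch.* We use many small clusters, whose sampling imbalances add up to order $\sqrt{K/N}$. The cost sends every surplus into one end of a chain of length $\ell$ and fills every deficit from the other end. Surpluses and deficits then cannot cancel, and the plan changes by order $\ell\sqrt{K/N}$. The length $\ell$ is limited by the capacity of the chain, by the range of the cost and by the number of points. These three limits give the three terms of $\Psi$. The full proof is in Appendix B.

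For $R<K$, there are thus three regimes. The worst-case error is of constant order until $N\approx R^2K$. It then decays as $N^{-1/4}$ until $N\approx K^5/R^2$, and as $N^{-1/2}$ afterwards. For $R\ge K$, the middle regime disappears.

The hard instances belong to the classes studied in earlier work. After rescaling, their cost lies in $[0,1]$ and is $1$-Lipschitz for the discrete metric, with $\varepsilon=1/R$. They can also be realized with the cost $\frac12\|x-y\|^2$ in $\mathbb R^K$. To do so, place source point $v$ at the $v$-th basis vector and target point $w$ at $-c(\cdot,w)$. This changes $c(v,w)$ only by a function of $w$, which affects neither plan.

### 4.3 Memoryless Sources

We finish with the setting of Yang et al. (2024).

**Assumption 1 (memoryless sources and additive cost).** We have $\mu=\mu_0^{\otimes m}$, $\nu=\nu_0^{\otimes m}$ and $c(x,y)=\sum_{t=1}^mc_0(x_t,y_t)$, where $c_0$ is bounded and $\varepsilon$ is fixed. Let $I_0$ be the mutual information of the entropic plan for $m=1$.

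**Theorem 3 (threshold at the mutual information).** *Under Assumption 1, let $N=\lceil e^{m\delta}\rceil$ with $\delta>0$. Then*
$$\lim_{m\to\infty}\mathbb E\mathcal E_N=\begin{cases}2&\text{if }\delta<I_0,\\0&\text{if }\delta>I_0.\end{cases}$$

*Proof.* The product of the single-letter plans has the form (1), so it equals $\pi$. Under $\pi$, the variable $\log p$ is therefore a sum of $m$ bounded i.i.d. terms with mean $I_0$.

For every problem we have $\hat p\le N$, since the rows of $P$ sum to $1/N$. Also, $P$ and $A$ have the same expected total mass. Hence
$$\mathbb E\mathcal E_N=2\,\mathbb E\sum_{i,j}(A_{ij}-P_{ij})_+\ge2\iint(p-N)_+=2\,\mathbb E_\pi\big(1-N/p\big)_+.$$
If $\delta<I_0$, the right side tends to $2$ by the law of large numbers.

If $\delta>I_0$, take the constant envelope $h=e^{m\delta'}$ with $I_0<\delta'<\delta$. Its excess is at most $\pi(\log p>m\delta')$, which is exponentially small in $m$ by Hoeffding's inequality. By Lemma 5, so is $\mathbb E\eta$. Lemma 6 applies with $R=O(m)$ and completes the proof. ∎

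## 5 Concluding Remarks

We showed that the empirical entropic plan converges at the parametric rate, with a constant that depends only on the leakage of the population plan, and we determined its worst-case error. The main step was to measure a tilt by its win rate.

Three questions remain. For arbitrary estimators, our bounds leave a factor $\log K$. The lower bound assumes $R\gtrsim\log N$, so it does not cover sample sizes exponential in the range of $c/\varepsilon$. Finally, our Euclidean examples have dimension growing with $K$, and the quadratic cost in a fixed dimension may admit a smaller power of $K$.

## Appendix A: Proofs of the Upper Bounds

*Proof of Corollary 1.* Let $A(\varphi)=\sum_{i,j}A_{ij}\varphi(X_i,Y_j)$. This statistic has mean $\int\varphi\,d\pi$, and it is within $\mathcal E_N$ of $\int\varphi\,d\hat\pi$. Two of its terms are independent unless they share an index. The conditional means of $p\varphi$ given either argument lie in $[-1,1]$. By (3),
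$$\operatorname{Var}A(\varphi)\le\frac2N+\frac{e^\Delta}{N^2}.\tag{6}$$
The right side is at most $3e^\Delta/N$, so the first claim follows from (5).

For the second claim, set $\tilde T(X_i)=\frac1N\sum_jp(X_i,Y_j)Y_j$. Then $\|\hat T-\tilde T\|_{L^1(\mu_N)}\le\mathcal E_N$. Given $X_i$, the vector $\tilde T(X_i)$ is an average of independent terms with mean $T(X_i)$. Hence $\mathbb E\|\tilde T(X_i)-T(X_i)\|^2\le\frac1N\iint p^2\le e^\Delta/N$. ∎

*Proof of Lemma 6.* The marginal equations show that $f$ and $g$ have oscillation at most $R$. Thus $\log p(x,\cdot)$ has oscillation at most $2R$. Since $p(x,\cdot)$ has mean one, $|\log p|\le2R$. The same statements hold for the empirical problem.

Normalize (2) by $u_1=0$. Then $|u_i|\le2R$ and $|v_j|=|\log(P_{1j}/A_{1j})|\le4R$. By the Cauchy–Schwarz inequality and Lemma 2,
$$(\mathbb E\mathcal E_N)^2\le\mathbb E\sum_{i,j}\frac{(P_{ij}-A_{ij})^2}{P_{ij}+A_{ij}}\cdot\mathbb E\sum_{i,j}(P_{ij}+A_{ij})\le4R\,\mathbb E\eta.\qquad∎$$

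*Proof of the upper bounds in Theorem 2.* For $\mathcal E_N$, combine $\mathbb E\mathcal E_N\le2$, inequality (5), and Lemmas 5 and 6. For $\hat\pi(B)$, the claim is trivial if $K>N$, because then $\Psi=1$. If $K\le N$, then (6) adds at most $2/\sqrt N\le2\Psi$ to the error. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 The construction

Replace $K$ by the largest multiple of $3$ not exceeding $\min\{K,N/384^2\}$. This shrinks the class and changes $\Psi$ by at most a constant factor. Choosing $C$ large makes the new $K$ larger than any given absolute constant. Write
$$K=3k,\qquad\sigma=\sqrt{K/N}\le\frac1{384},\qquad\ell=\Big\lfloor\min\Big\{k,\ \frac1{384\sigma},\ \sqrt{\frac R{6144\sigma}}\Big\}\Big\rfloor.$$
We take $C\ge140$, so that $R\ge140\log N$. Then $\ell\ge1$, and $\ell\sigma$ is at least an absolute constant times $\Psi$.

Both spaces consist of $2k$ *leaves* and a *chain* $z_1,\dots,z_\ell$. Set $\varepsilon=1$, and define the cost as follows:

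- $c=0$ on the diagonal and on the pairs $(z_i,z_{i+1})$;
- $c=R/4$ on the pairs $(w,z_1)$ and $(z_\ell,w)$, for every leaf $w$;
- $c=R$ on all other pairs.

There are at most $K$ points. By Lemma 1, every choice of marginals gives a problem in $\mathcal P(K,R)$.

Let $b=1/(4\ell-2)\ge1/(4\ell)$. The base marginals $\mu$ and $\nu$ give mass $1/(4k)$ to each leaf and $2b$ to each chain point, except that $\mu(z_\ell)=\nu(z_1)=b$. Put
$$B=\{(z_i,z_i):1\le i\le\ell\},\qquad S_i=\{z_1,\dots,z_i\},\qquad S_0=\emptyset.$$

For any marginals $\alpha$ and $\beta$, define
$$W=\|\alpha-\mu\|_1+\|\beta-\nu\|_1,\qquad d_w=\alpha(w)-\beta(w),\qquad s=\sum_{w\text{ leaf}}(d_w)_+.$$
Let $\gamma^\circ$ be the matrix that routes the surplus $s$ through the chain. For each leaf $w$,
$$\gamma^\circ(w,w)=\min\{\alpha(w),\beta(w)\},\qquad\gamma^\circ(w,z_1)=(d_w)_+,\qquad\gamma^\circ(z_\ell,w)=(-d_w)_+.$$
On the chain,
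$$\gamma^\circ(z_i,z_i)=\beta(S_i)-\alpha(S_{i-1})-s,\qquad\gamma^\circ(z_i,z_{i+1})=\alpha(S_i)-\beta(S_i)+s,\tag{7}$$
where the second formula is for $i<\ell$. All other entries are zero.

Direct summation shows that $\gamma^\circ$ has marginals $\alpha$ and $\beta$. For row $z_\ell$, use $\sum_w(-d_w)_+=s+\alpha(S_\ell)-\beta(S_\ell)$. At the base marginals, every entry in (7) equals $b$. In general, every such entry is within $W$ of $b$: the leaves' contribution to $W$ bounds $s$, and the chain's contribution bounds the remaining change.

**Lemma 7 (the entropic plan uses the chain).** *If $W\le48\sigma$, then the entropic plan $\gamma$ between $\alpha$ and $\beta$ satisfies $\|\gamma-\gamma^\circ\|_1\le8/N^2$.*

*Proof.* The choice of $\ell$ gives $W\le b/2$ and $128\ell^2W\le R$. In particular, $\gamma^\circ$ is nonnegative, so it is a coupling. We build a matrix $\gamma^*(x,y)=e^{F(x)+H(y)-c(x,y)}$ close to $\gamma^\circ$, and then apply Lemma 4.

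Let $\xi=N^{-5}$ and $\Lambda=\log(1/\xi)$. Call a leaf *positive* if $d_w\ge0$, and *negative* otherwise. Consider the pairs of zero cost, the pairs $(w,z_1)$ with $w$ positive, and the pairs $(z_\ell,w)$ with $w$ negative. They form a spanning tree of the bipartite graph of rows and columns. So there are unique $F$ and $H$ with $H(z_1)=0$ such that $\gamma^*=\max\{\gamma^\circ,\xi\}$ on this tree. The logarithms of these entries lie in $[-\Lambda,0]$.

Each entry $t$ in (7) satisfies $t\ge b/2\ge\xi$ and $|\log(t/b)|\le2W/b$. Hence $|H(z_{i+1})-H(z_i)|\le4W/b$, and so $|H(z_i)|\le16\ell^2W$. Every remaining value of $F$ or $H$ is reached from some $H(z_i)$ along at most three tree edges. The values are therefore within $\Xi=16\ell^2W+3\Lambda$ of those in the following table.

| | chain point | positive leaf | negative leaf |
|---|---|---|---|
| $F$ | $0$ | $R/4$ | $-R/4$ |
| $H$ | $0$ | $-R/4$ | $R/4$ |

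A pair outside the tree either has cost $R$, or is $(w,z_1)$ with $w$ negative, or is $(z_\ell,w)$ with $w$ positive. In each case the table gives
$$\log\gamma^*\le2\Xi-R/2=32\ell^2W+6\Lambda-R/2\le6\Lambda-R/4\le-\Lambda.$$
Thus every entry of $\gamma^*$ is within $\xi$ of the corresponding entry of $\gamma^\circ$.

Restrict all matrices to $\operatorname{supp}\alpha\times\operatorname{supp}\beta$, outside of which $\gamma$ and $\gamma^\circ$ vanish. By (1), the matrices $A=\gamma^*$ and $P=\gamma$ satisfy (2). Their marginal defect is $\eta\le2K^2\xi$. Apply Lemma 4 with $h_j=1$. Since $\sum_j(A_{ij}-r_i)_+\le(\rho_i-r_i)_+$, it gives $\|\gamma-\gamma^*\|_1\le(2K+5)\eta$. Therefore
$$\|\gamma-\gamma^\circ\|_1\le(4K+11)K^2\xi\le8K^3N^{-5}\le8/N^2.\qquad∎$$

### B.2 The empirical plan

*Proof of the lower bounds in Theorem 2(a).* Take the base marginals. Lemma 7 gives $|\pi(B)-\ell b|\le8/N^2$. Now let $(\alpha,\beta)=(\mu_N,\nu_N)$, and put $Z=\ell b-\gamma^\circ(B)$. By (7) and the unbiasedness of empirical distributions,
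$$\mathbb EZ=\ell\,\mathbb Es,\qquad|Z|\le\ell W.$$
The Cauchy–Schwarz inequality gives $\mathbb E\|\mu_N-\mu\|_1^2\le K/N$, and likewise for $\nu_N$. Hence $\mathbb EW^2\le4\sigma^2$.

For a leaf $w$, the variable $M=Nd_w$ is a sum of $N$ i.i.d. symmetric variables with values in $\{-1,0,1\}$. Each has variance $\kappa=\frac1{2k}(1-\frac1{4k})\ge1/K$. Since $N\kappa\ge1$, we have $\mathbb EM^4\le N\kappa+3N^2\kappa^2\le4N^2\kappa^2$. Hölder's inequality gives
$$\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}\ge\frac12\sqrt{N/K}.$$
By symmetry, $\mathbb Es=k\,\mathbb E|d_w|\ge\sigma/6$. Applying Lemma 7 on the event $\{W\le48\sigma\}$, we obtain
$$\begin{aligned}\mathbb E|\hat\pi(B)-\pi(B)|&\ge\mathbb E\big[Z\,\mathbf 1\{W\le48\sigma\}\big]-\frac{16}{N^2}\\&\ge\frac{\ell\sigma}6-\frac{\ell\,\mathbb EW^2}{48\sigma}-\frac{16}{N^2}\ \ge\ \frac{\ell\sigma}{12}-\frac{16}{N^2}.\end{aligned}$$
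By (6) with $\varphi=\mathbf 1_B$, the error $\mathbb E\mathcal E_N$ is at least this quantity minus $2/\sqrt N=2\sigma/\sqrt K$. For large $K$, both errors are at least $\ell\sigma/24$. ∎

### B.3 Arbitrary estimators

We combine the paired perturbations of Paninski (2008) with the moment matching method of Lepski et al. (1999). The following fact is Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on polynomial approximation of $|t|$, as quoted there.

*There is an absolute constant $c_*>0$ such that, for every even $q\ge2$, some distributions $\lambda_0,\lambda_1$ on $[-1,1]$ have equal moments up to order $q$ and satisfy $\int|t|\,d\lambda_1-\int|t|\,d\lambda_0\ge c_*/q$.*

*Proof of Theorem 2(b).* Split the leaves into $k$ pairs. For $\theta\in[-\sigma,\sigma]^k$, let $\mu_\theta$ give masses $(1\pm\theta_j)/(4k)$ to the leaves of pair $j$ and agree with $\mu$ on the chain. Let $\pi_\theta$ be the entropic plan between $\mu_\theta$ and $\nu$. Here $W\le\sigma/2$ and $s=\|\theta\|_1/(4k)$. By Lemma 7 and (7),
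$$\Big|\pi_\theta(B)-\ell b+\frac{\ell}{4k}\|\theta\|_1\Big|\le\frac8{N^2}.\tag{8}$$

Let $q$ be the least even integer with $q\ge\max\{22,\log_2(4k)\}$. Consider two priors on $\theta$, under which the variables $\theta_j/\sigma$ are i.i.d. from $\lambda_0$ and from $\lambda_1$, respectively.

We first bound the total variation distance between the two resulting laws of the data. Condition on the $Y$ sample, and on the pair or chain point into which each $X_i$ falls. The law of this information does not depend on $\theta$. Suppose pair $j$ receives $n_j$ points. Their signs $\omega\in\{\pm1\}^{n_j}$ have density $\prod_i(1+\theta_j\omega_i)$ with respect to the uniform distribution. Under either prior, the sign vectors of different pairs are conditionally independent.

Expand this density in the orthonormal monomials of $\omega$, and average over $\theta_j$. The coefficients under the two priors agree in degrees $r\le q$. In degree $r>q$, they differ by at most $2\sigma^r$. The conditional total variation distance for pair $j$ is therefore at most $\big(\sum_{r>q}\binom{n_j}r\sigma^{2r}\big)^{1/2}$. Since $n_j$ is binomial with success probability $1/(2k)\le2/K$,
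$$\mathbb E\binom{n_j}r\sigma^{2r}\le\binom Nr\Big(\frac2N\Big)^r\le\Big(\frac{2e}r\Big)^r\le4^{-r}\qquad(r>q).$$
By Jensen's inequality and a sum over the pairs, the two laws of the data are within $k2^{-q}\le1/4$ in total variation.

The two prior means of $\|\theta\|_1$ differ by some $D\ge c_*k\sigma/q$, and both variances are at most $k\sigma^2$. By Chebyshev's inequality, under either prior $\|\theta\|_1$ is farther than $D/4$ from its mean with probability at most $16q^2/(c_*^2k)$. For large $K$, this is at most $1/8$.

Given $\hat t$, put $\hat z=(4k/\ell)(\ell b-\hat t)$. Test between the priors by comparing $\hat z$ with the midpoint of the two means. The two error probabilities sum to at least $3/4$. An error implies that $\|\theta\|_1$ is farther than $D/4$ from its mean, or that $|\hat z-\|\theta\|_1|\ge D/4$. So under one of the priors, the latter event has probability at least $1/4$.

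Consequently, some $\theta$ has $\mathbb E|\hat z-\|\theta\|_1|\ge D/16$. For this $\theta$, (8) gives
$$\mathbb E|\hat t-\pi_\theta(B)|\ge\frac{c_*\ell\sigma}{64q}-\frac8{N^2}.$$
Since $q=O(\log K)$ and $K\le N$, the second term is at most half of the first when $K$ is large. As $\ell\sigma$ is at least a constant times $\Psi$, the claim follows. ∎
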